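# On the entropy condition for maximum likelihood in perturbed dynamical systems

Claude

*Autonomous unpublished manuscript*

We consider the maximum likelihood estimator (MLE) of the drift in the $d$-dimensional model

$$dX_t=\theta(X_t)\,dt+\sigma\,dW_t,\qquad t\le T,\quad \sigma\to0 .$$

The parameter space is a subset of a Hölder ball of order $\alpha$ and may depend on $\sigma$. Errors are measured in the natural metric, the $L^2$-distance along the noiseless orbit. We determine when the sup-norm entropy in the known rate theorem can be replaced, for all such subsets, by entropy in the natural metric. For $d=1$ this is possible if and only if $\alpha\ge1$, and for $d\ge2$ if and only if $\alpha>3/2$. For $d\ge2$ and $1<\alpha<3/2$ the rate acquires the extra term $\sigma^{(2\alpha+1)/4}$, which is attained on a fixed convex set that is a line segment in the natural metric. On the full Hölder ball with $\alpha>1$, the MLE has the rate $\sigma^{2\alpha/(2\alpha+1)}$ in every dimension. On the full Lipschitz ball with $d\ge2$, the likelihood is almost surely unbounded.

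*Keywords:* entropy; lower bounds; maximum likelihood estimation; small noise; stochastic currents

## 1. Introduction

Entropy bounds for an estimator are most informative when the size of the model and the estimation error are measured in the same metric. For diffusions this is not automatic, because the likelihood induces a random metric. Van Zanten (2005) encloses that metric between two deterministic ones, computes entropy in the larger and obtains rates in the smaller. He remarks that this may lose precision. Here we find out how much of the loss is unavoidable in the example where his two metrics differ most.

That example is the perturbed dynamical system

$$dX_t=\theta_0(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0,\quad t\le T. \tag{1.1}$$

Let $x$ solve $\dot x_t=\theta_0(x_t)$ with the same starting point, and put

$$\|f\|_\sigma^2=\int_0^T|f(X_t)|^2dt,\qquad \|f\|_0^2=\int_0^T|f(x_t)|^2dt .$$

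The *natural metric* on the parameter space $\Theta$ is $\|\theta-\psi\|_0$, and we write $\Theta_\delta=\{\theta\in\Theta:\|\theta-\theta_0\|_0\le\delta\}$. Proposition 5.2 of van Zanten (2005), which builds on Nishiyama (2000), treats bounded, uniformly Lipschitz classes with

$$\int_0^\delta\sqrt{\log N(\varepsilon,\Theta_\delta,\|\cdot\|_\infty)}\,d\varepsilon\le\varphi(\delta),\qquad\delta>0, \tag{1.2}$$

where $N$ is the covering number and $\varphi(\delta)/\delta^p$ is decreasing for some $p<2$. If $\sigma\varphi(\delta_\sigma)\lesssim\delta_\sigma^2$, it gives

$$\|\hat\theta-\theta_0\|_0=O_P(\delta_\sigma+\sigma). \tag{1.3}$$

The result is stated for $d=1$, with the remark that the theory extends to higher dimensions. In $\mathbb R^d$, however, (1.2) measures functions of $d$ variables, whereas (1.3) involves only their values on a curve. For a Hölder ball of order $\alpha$ on a bounded domain, (1.2) requires $\alpha>d/2$ and gives the rate $\sigma^{2\alpha/(2\alpha+d)}$.

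Our aim is to decide whether $\|\cdot\|_\infty$ can be replaced by $\|\cdot\|_0$ in (1.2). Let $\Theta$ lie in a Hölder ball of order $\alpha$, where

$$d=1,\ \alpha\ge1\qquad\text{or}\qquad d\ge2,\ \alpha>1. \tag{H}$$

Theorem 3.1 shows that the replacement is possible if the term $\sigma$ in (1.3) is changed to

$$\kappa(\sigma)=\begin{cases}\sigma, & d=1\text{ or }\alpha>3/2,\\ \sigma\sqrt{\log(1/\sigma)}, & d\ge2,\ \alpha=3/2,\\ \sigma^{(2\alpha+1)/4}, & d\ge2,\ 1<\alpha<3/2.\end{cases}$$

Our main lower bound, Theorem 3.2, shows that the last two expressions cannot be improved. They are attained at a constant drift, on a fixed convex set that is a segment in the natural metric. For $\alpha=3/2$ this holds along a sequence of noise levels. When (H) fails, (1.3) can fail for finite sets, depending on $\sigma$, that have at most three distinct points in the natural metric. For Lipschitz drifts and $d\ge2$ the MLE can even be inconsistent, so the exponent of the extra term drops from $3/4$ to $0$ at $\alpha=1$.

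The idea of attracting an estimator to a wrong parameter by attaching many noise-fitting directions to it goes back to Birgé and Massart (1993). Chatterjee (2014) and Wang (2026) give convex examples in regression. In those examples the extra directions contribute to the entropy in the metric of the loss, while ours have length zero in that metric. Kernel estimators of $t\mapsto\theta_0(x_t)$ are studied by Kutoyants (1994), and penalized likelihood for multidimensional ergodic diffusions by Nickl and Ray (2020).

The Lipschitz case rests on a fact about Brownian motion $B$. The map $f\mapsto\int f(B)\cdot dB$ has a continuous version on $C^{1+\varepsilon}$ for every $\varepsilon>0$; see Lyons (1998) and Flandoli *et al.* (2009). Theorem 2.2 shows that, already in the plane, this fails for $\varepsilon=0$. We have not found this endpoint result in the literature. Its proof adapts the multiscale construction with stopping of Ajtai *et al.* (1984) to the Brownian occupation measure.

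Section 2 contains the results on stochastic integrals, and Section 3 the matching bounds for the MLE. Section 4 treats Hölder balls and the cases outside (H). Theorem 2.2 is proved in the Appendix.

## 2. Uniform bounds for stochastic integrals

For $\alpha>0$, let $m$ be the largest integer strictly below $\alpha$. The norm $\|f\|_{C^\alpha}$ of a field $f:\mathbb R^d\to\mathbb R^d$ is $\sum_{i\le m}\|D^if\|_\infty$ plus the Hölder constant of order $\alpha-m$ of $D^mf$. The ball of radius $M$ is denoted by $C^\alpha_M$. In particular, $C^1_M$ is a ball of bounded Lipschitz fields. We give these balls the topology of locally uniform convergence, in which they are compact.

Throughout, $\theta_0\in C^1_M$ and $0<\sigma\le1/4$. Constants in $\lesssim$ do not depend on $\sigma$, $\Theta$, $\delta$ or running indices. Probabilities are outer probabilities where necessary. With $W^*=\sup_{t\le T}|W_t|$, Gronwall's inequality gives

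$$\sup_{t\le T}|X_t-x_t|\le e^{MT}\sigma W^*. \tag{2.1}$$

We first compare the integrals along the observed and the noiseless path,

$$I_\sigma(f)=\int_0^Tf(X_t)\cdot dW_t,\qquad I_0(f)=\int_0^Tf(x_t)\cdot dW_t .$$

**Theorem 2.1.** *Under* (H), *$I_\sigma$ and $I_0$ have versions that are linear on $C^\alpha$ and continuous on each of its balls. If $\alpha>1$, then, uniformly in $\theta_0\in C^1_M$,*

$$\mathbb E\sup_{f\in C^\alpha_M}|I_\sigma(f)-I_0(f)|\lesssim\begin{cases}\sigma,&\alpha>3/2,\\ \sigma\log(1/\sigma),&\alpha=3/2,\\ \sigma^{\alpha-1/2},&1<\alpha<3/2.\end{cases}$$

**Proof.** We may assume $\alpha\le2$. Let $\Lambda(y)=\prod_i(1-|y_i|)_+$ and $\Lambda_{jk}(y)=\Lambda(2^jy-k)$ for $j\ge0$ and $k\in\mathbb Z^d$. The interpolation operators $P_jf=\sum_kf(2^{-j}k)\Lambda_{jk}$ reproduce affine functions and have nested ranges. Put $P_{-1}=0$. Then

$$f=\sum_{j\ge0}\sum_kc_{jk}(f)\Lambda_{jk},\qquad c_{jk}(f)=(f-P_{j-1}f)(2^{-j}k),$$

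and Taylor's formula gives $|c_{jk}(f)|\lesssim2^{-j\alpha}\|f\|_{C^\alpha}$. Define the random vectors

$$\xi_{jk}=\int_0^T\Lambda_{jk}(X_t)\,dW_t,\qquad\zeta_{jk}=\int_0^T\Lambda_{jk}(x_t)\,dW_t .$$

At any point, at most $2^d$ functions of level $j$ are non-zero. The Itô isometry and (2.1) therefore give

$$\mathbb E\sum_k\big(|\xi_{jk}|^2+|\zeta_{jk}|^2\big)\lesssim1,\qquad\mathbb E\sum_k|\xi_{jk}-\zeta_{jk}|^2\lesssim4^j\sigma^2. \tag{2.2}$$

Let $V_j$ be the number of $k$ for which $X$ or $x$ meets the support of $\Lambda_{jk}$. For all other $k$, both integrals vanish almost surely. Divide $[0,T]$ into $\lceil2^j+\sigma^24^j\rceil$ equal intervals. During one interval a path meets at most a constant times $(1+2^j\omega)^d$ supports, where $\omega$ is its oscillation there. Since the drift is bounded, Brownian scaling shows that this number has bounded expectation. Hence

$$\mathbb EV_j\lesssim2^j+\sigma^24^j .$$

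By (2.2) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_k\big(|\xi_{jk}|+|\zeta_{jk}|\big)\lesssim2^{j/2}+\sigma2^j, \tag{2.3}$$

$$\mathbb E\sum_k|\xi_{jk}-\zeta_{jk}|\lesssim\sigma2^{3j/2}\qquad\text{if }2^j\sigma\le1. \tag{2.4}$$

If $d=1$, using the undivided interval gives $\mathbb EV_j\lesssim2^j$, so the term $\sigma2^j$ in (2.3) can be omitted.

Under (H) it follows that, almost surely, the series $\sum_{j,k}c_{jk}(f)\cdot\xi_{jk}$ converges uniformly on balls of $C^\alpha$. Its partial sums over levels are continuous in $f$, and they are versions of $I_\sigma(P_jf)$, which tends to $I_\sigma(f)$ in $L^2$. The series is thus the required version, and $I_0$ is treated in the same way. By (2.3) and (2.4), the expectation in the theorem is at most a constant times

$$\sigma\sum_{2^j\sigma\le1}2^{j(3/2-\alpha)}+\sum_{2^j\sigma>1}\big(2^{j(1/2-\alpha)}+\sigma2^{j(1-\alpha)}\big),$$

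which has the stated order. □

We use these versions from now on. For $d\ge2$ the condition $\alpha>1$ cannot be relaxed.

**Theorem 2.2.** *Let $B$ be a planar Brownian motion started at $0$. There is a countable set $\mathcal D\subset C^1_1$ of smooth divergence-free fields such that, for every $T>0$,*

$$\sup_{f\in\mathcal D}\int_0^Tf(B_t)\cdot dB_t=\infty\quad\text{almost surely.}$$

For $d=1$ we also need the following consequence of Theorems 3.3 and A.1 of van Zanten (2005).

**Lemma 2.3.** *Let $\mathcal F$ be a countable class of bounded fields containing $0$, and let $A$ be an event on which $\|f\|_\sigma\le\Delta$ for all $f\in\mathcal F$. Suppose that for each $\varepsilon>0$ the class is a union of $n(\varepsilon)$ non-random sets, each of $\|\cdot\|_\sigma$-diameter at most $\varepsilon$ on $A$. Then*

$$\mathbb E\sup_{f\in\mathcal F}|I_\sigma(f)|1_A\lesssim\int_0^\Delta\sqrt{\log(1+n(\varepsilon))}\,d\varepsilon .$$

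Countability is irrelevant when $I_\sigma$ is continuous on a Hölder ball containing $\mathcal F$. We shall also use that a Hölder ball of order $\alpha$ on a compact interval has sup-norm entropy $O(\varepsilon^{-1/\alpha})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Write

$$J(\delta)=\int_0^\delta\sqrt{\log N(\varepsilon,\Theta_\delta,\|\cdot\|_0)}\,d\varepsilon .$$

**Theorem 2.4.** *Assume* (H), *and let $\theta_0\in\Theta\subset C^\alpha_M$ and $\gamma>0$. There is a constant $C$ such that, for all small $\sigma$, some event $A\subset\{W^*\le C\}$ of probability at least $1-\gamma$ satisfies*

$$\mathbb E\sup_{\theta\in\Theta_\delta}|I_\sigma(\theta-\theta_0)|1_A\le C\Big(J(\delta)+\delta+\frac{\kappa(\sigma)^2}{\sigma}\Big),\qquad\delta>0 .$$

*Neither $C$ nor the range of $\sigma$ depends on $\Theta$. For $d\ge2$ they do not depend on $\theta_0$ either.*

**Proof.** The process $I_0$ is Gaussian with canonical metric $\|\cdot\|_0$. For $d\ge2$ the assertion therefore follows from Dudley's entropy bound and Theorem 2.1.

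Let $d=1$. By symmetry we may assume $\theta_0(x_0)\ge0$, so that the orbit is the interval $O=[x_0,x_T]$. Let $\pi:\mathbb R\to O$ be the folding map, which is the identity on $O$ and is symmetric about both endpoints. If $O$ is a point, $\pi$ is constant. We claim that on a suitable event $A$, every $2M$-Lipschitz function $f$ satisfies

$$\|f\circ\pi\|_\sigma\le C_1(\|f\|_0+\sigma^2). \tag{2.5}$$

If $\theta_0(x_0)=0$, this is immediate and we take $A=\{W^*\le K\}$ with $K$ large. Otherwise uniqueness for the differential equation shows that $\theta_0>0$ on $O$. Hence $\theta_0\ge2b>0$ on a neighbourhood of $O$. Put

$$Z_t=\max_{s\le t}\big(X_s+b(t-s)\big),\qquad R_t=\max_{s\le t}\big(\sigma(W_s-W_t)-b(t-s)\big).$$

The variable $R_t$ is stochastically smaller than an exponential variable with mean $\sigma^2/(2b)$. So for large $K$ the event

$$A=\Big\{W^*\le K,\ \int_0^TR_t^2\,dt\le K\sigma^4\Big\}$$

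has probability at least $1-\gamma$. For small $\sigma$, on $A$ the path stays where $\theta_0\ge2b$, and so $0\le Z_t-X_t\le R_t$. Moreover, $Z$ is continuous, $Z_t-bt$ is non-decreasing, and $Z_T$ is bounded on $A$. Therefore

$$\int_0^Tf(\pi(Z_t))^2dt\le\frac1b\int_{x_0}^{Z_T}f(\pi(z))^2dz\lesssim\int_Of(z)^2dz\le M\|f\|_0^2 .$$

Since $|f(\pi(X_t))-f(\pi(Z_t))|\le2MR_t$, this proves (2.5).

Apply Lemma 2.3 to $\{(\theta-\theta_0)\circ\pi:\theta\in\Theta_\delta\}$ with $\Delta=C_1(\delta+\sigma^2)$. For $\varepsilon\ge2C_1\sigma^2$, (2.5) allows $n(\varepsilon)=N(\varepsilon/(4C_1),\Theta_\delta,\|\cdot\|_0)$. For smaller $\varepsilon$, a sup-norm covering on $O$ gives $\log n(\varepsilon)\lesssim1/\varepsilon$. The resulting bound is a constant times $J(\delta)+\delta+\sigma$.

The remainders $(\theta-\theta_0)-(\theta-\theta_0)\circ\pi$ are $4M$-Lipschitz and vanish on $O$. On $A$, the path stays within a constant times $\sigma$ of $O$. Lemma 2.3 thus applies to the remainders with $\Delta\lesssim\sigma$ and $\log n(\varepsilon)\lesssim\sigma/\varepsilon$, and they contribute a constant times $\sigma$. □

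## 3. The rate of the MLE in the perturbed dynamical system

The MLE maximizes over $\Theta$ the log-likelihood

$$\ell(\theta)=\frac1{\sigma^2}\int_0^T\theta(X_t)\cdot dX_t-\frac1{2\sigma^2}\|\theta\|_\sigma^2 .$$

Equivalently, it maximizes

$$L(\theta)=\sigma^2\big(\ell(\theta)-\ell(\theta_0)\big)=\sigma I_\sigma(\theta-\theta_0)-\tfrac12\|\theta-\theta_0\|_\sigma^2. \tag{3.1}$$

Under (H), Theorem 2.1 shows that a maximizer exists almost surely whenever $\Theta\subset C^\alpha_M$ is closed. All statements below hold for every choice of maximizer.

**Theorem 3.1.** *Assume* (H), *and let $\theta_0\in\Theta\subset C^\alpha_M$, where $\Theta$ may depend on $\sigma$. Suppose that $J(\delta)\le\varphi(\delta)$ on $(0,\eta)$ for some $0<\eta\le\infty$, and that $\varphi(\delta)/\delta^p$ is decreasing there for some $p<2$. Let $\delta_\sigma\to0$ be positive numbers with $\sigma\varphi(\delta_\sigma)\lesssim\delta_\sigma^2$. Then every $\hat\theta\in\Theta$ with $\ell(\hat\theta)\ge\ell(\theta_0)$ satisfies*

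$$\|\hat\theta-\theta_0\|_0=O_P\big(\delta_\sigma+\kappa(\sigma)\big).$$

*For $d\ge2$ this is uniform over all $\theta_0$ and $\Theta$ satisfying the assumptions.*

**Proof.** We use the usual peeling argument. Fix $\gamma>0$, take $A$ from Theorem 2.4, and write $r=\|\hat\theta-\theta_0\|_0$. By (2.1) and (3.1), on $A$,

$$r^2\le2\|\hat\theta-\theta_0\|_\sigma^2+C\sigma^2\le4\sigma I_\sigma(\hat\theta-\theta_0)+C\sigma^2 .$$

Put $u=\delta_\sigma+\kappa(\sigma)\ge\sigma$. Since $\varphi(\delta)/\delta^2$ decreases, $\sigma\varphi(u)\lesssim u^2$. Let $i$ be large, with $2^{i+1}u<\eta$. On $A\cap\{2^iu<r\le2^{i+1}u\}$, the supremum of $\sigma|I_\sigma(\theta-\theta_0)|$ over $\Theta_{2^{i+1}u}$ is at least $4^iu^2/8$. By Markov's inequality, this event has probability at most a constant times

$$\frac{\sigma\varphi(2^{i+1}u)+\sigma2^{i+1}u+\kappa(\sigma)^2}{4^iu^2}\lesssim2^{i(p-2)}+2^{-i}.$$

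Summing over $i\ge m$ gives $\mathbb P(2^mu<r\le\eta/2)\le2\gamma$ for large $m$. This settles the case $\eta=\infty$.

The functions $t\mapsto\theta(x_t)$ are bounded and uniformly Lipschitz, so that case always applies with $\varphi(\delta)=C\sqrt\delta$. Hence $r\to0$ in probability, which completes the proof for $\eta<\infty$. □

For $d=1$ this is Proposition 5.2 of van Zanten (2005) with the natural metric in place of the sup-norm, and without the consistency assumption. We now show that the additional term for $d\ge2$ is necessary. Let $e_1,\dots,e_d$ be the unit vectors, and denote the coordinates of a process by $W^{(1)},W^{(2)},\dots$.

**Theorem 3.2.** *Let $d\ge2$, $1<\alpha\le3/2$, $T=1$, $x_0=0$ and $\theta_0\equiv e_1$. For some $M$ there are a compact convex set $\Theta\subset C^\alpha_M$, containing $\theta_0$ and independent of $\sigma$, and an affine map $s$ of $\Theta$ onto $[0,1]$ with the following properties.*

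(i) *Whichever element of $\Theta$ is the true drift, the natural distance between $\theta$ and $\psi$ is $|s(\theta)-s(\psi)|$, and the true value of $s$ has an estimator with $N(0,\sigma^2)$ error.*

(ii) *Under $\theta_0$ the MLE satisfies*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{\sigma\to0}\ \mathbb P\big(\|\hat\theta-\theta_0\|_0\le\varepsilon\kappa(\sigma)\big)=0,$$

*where, if $\alpha=3/2$, the noise level is restricted to the sequence $\sigma_n=2^{-2^n}$.*

By (i) we have $J(\delta)\lesssim\delta$, so Theorem 3.1 gives the matching bound $O_P(\kappa(\sigma))$.

**Proof.** *The parameter space.* Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\int\chi^2=1$. For $j\ge2$ and $0\le k<2^j$, put

$$g_{jk}(y)=2^{-j\alpha}\chi(2^jy_1-k)\sin(2^jy_2)\,e_2 .$$

If $\alpha<3/2$, let $s_j=\kappa(2^{-j})$. If $\alpha=3/2$, let $s_j=\kappa(\sigma_n)$ for $2^{n-1}<j\le2^n$. Let $\Theta$ consist of the fields

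$$\theta=(1+s)e_1+g,\qquad g=\sum_{j,k}c_{jk}g_{jk},\qquad0\le s\le1,\quad|c_{jk}|\le\min(1,s/s_j),$$

and put $s(\theta)=s$.

For fixed $j$ the $g_{jk}$ have disjoint supports, so the level-$j$ part of $g$ has $i$th derivative $O(2^{j(i-\alpha)})$ for $i=0,1,2$. Hence $g$ and $Dg$ are uniformly bounded, and

$$|Dg(y)-Dg(z)|\lesssim\sum_j2^{j(1-\alpha)}\min(1,2^j|y-z|)\lesssim|y-z|^{\alpha-1}.$$

Thus $\Theta\subset C^\alpha_M$ for some $M$. The set is convex because $\min(1,s/s_j)$ is concave in $s$. It is compact because it is a continuous image of a compact set of coefficient sequences.

Every $g$ vanishes on the first coordinate axis, so all noiseless orbits lie on that axis. This gives the formula for the natural distance. Also $X^{(1)}_1-1=s+\sigma W^{(1)}_1$ under the drift $(1+s)e_1+g$, which proves (i).

*The gain from one level.* Under $\theta_0$ we have $X_t=te_1+\sigma W_t$. Write $B=W^{(2)}$, and define $S_j$, $U_j$ and $U$ by

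$$S_j=\sum_k|I_\sigma(g_{jk})|=\sigma2^{j(3/2-\alpha)}U_j,\qquad U=\sqrt{2/\pi}\int_0^1|B_t|\,dt .$$

Note that $U>0$ almost surely. We claim that, for $\lambda=2^j\sigma\le1$,

$$\mathbb E|U_j-U|\lesssim\lambda+2^{-j/2}. \tag{3.2}$$

Indeed, $U_j=2^{-j/2}\sum_k|a_k|$, where

$$a_k=\int_0^1\chi\big(2^jt+\lambda W^{(1)}_t-k\big)\frac{\sin(\lambda B_t)}{\lambda}\,dB_t .$$

With $t_k=k2^{-j}$, compare this with

$$b_k=\int_0^1\chi(2^jt-k)B_{t_k}\,dB_t=2^{-j/2}B_{t_k}G_k .$$

Here $G_k$ is standard normal and independent of the past at time $t_k$. At each time, the two integrands differ for at most two values of $k$. Their difference is at most a constant times

$$\lambda|W^{(1)}_t||B_t|+\lambda B_t^2+|B_t-B_{t_k}|1_{[t_k,t_{k+1}]}(t).$$

Thus $\mathbb E\sum_k(a_k-b_k)^2\lesssim\lambda^2+2^{-j}$, and by the Cauchy–Schwarz inequality

$$\mathbb E\,2^{-j/2}\sum_k|a_k-b_k|\lesssim\lambda+2^{-j/2}.$$

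In $2^{-j/2}\sum_k|b_k|=2^{-j}\sum_k|B_{t_k}||G_k|$, replace $|G_k|$ by its mean $\sqrt{2/\pi}$. The error is a sum of martingale differences and has $L^2$-norm $O(2^{-j/2})$. What remains is a Riemann sum for $U$, with $L^1$-error $O(2^{-j/2})$. This proves (3.2).

*The slope of the gain.* Write $\kappa=\kappa(\sigma)$ and

$$\Gamma(s)=\sigma\sum_j\min(1,s/s_j)S_j,\qquad D=\sigma\sum_{j:\,s_j\ge\kappa}S_j/s_j .$$

By Theorem 2.1, $\Gamma(s)$ is finite and equals the maximum of $\sigma I_\sigma(g)$ over the fields $g$ allowed at $s$. Every term of $\Gamma$ is non-decreasing, so

$$\Gamma(s')-\Gamma(s)\ge(s'-s)D,\qquad0\le s\le s'\le\kappa. \tag{3.3}$$

We show that $\kappa/D=O_P(1)$. Suppose first that $\alpha<3/2$. Fix $\lambda_0\in(0,1]$ and choose $j$ with $\lambda_0/2<2^j\sigma\le\lambda_0$. Then $s_j\ge\kappa$, and

$$\frac D\kappa\ge\frac{\sigma S_j}{s_j\kappa}=(2^j\sigma)^{(7-2\alpha)/4}U_j .$$

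Given $\gamma>0$, choose $v>0$ with $\mathbb P(U\le2v)\le\gamma$. By (3.2) we can choose $\lambda_0$ so that $\mathbb P(|U_j-U|>v)\le\gamma$ for all small $\sigma$. Then $D/\kappa\ge(\lambda_0/2)^{(7-2\alpha)/4}v$ with probability at least $1-2\gamma$.

If $\alpha=3/2$ and $\sigma=\sigma_n$, then $\kappa^2=\sigma^22^n\log2$. The errors in (3.2) have a bounded sum over $j\le2^n$. Hence

$$\frac D\kappa\ge\frac1{2^n\log2}\sum_{2^{n-1}<j\le2^n}U_j\longrightarrow\frac U{2\log2}\quad\text{in }L^1 .$$

*The maximizer.* Since $g$ is orthogonal to $e_1$ at every point, (3.1) reads

$$L(\theta)=\sigma sW^{(1)}_1-\tfrac12s^2+\sigma I_\sigma(g)-\tfrac12\|g\|_\sigma^2 .$$

Moreover, $\|g\|_\sigma\lesssim\sigma W^*$, because $g$ is Lipschitz and vanishes on the orbit.

Suppose that $s(\hat\theta)\le\varepsilon\kappa$, where $\varepsilon\le1/2$. Let $\theta'\in\Theta$ have $s(\theta')=2\varepsilon\kappa$ and attain $\Gamma(2\varepsilon\kappa)$. By (3.3),

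$$0\ge L(\theta')-L(\hat\theta)\ge\varepsilon\kappa D-2\varepsilon^2\kappa^2-2\varepsilon\kappa\sigma W^*-C\sigma^2(W^*)^2 .$$

Since $\sigma/\kappa\to0$, this forces $D/\kappa\le2\varepsilon+o_P(1)$. Together with $\kappa/D=O_P(1)$, it proves (ii). □

## 4. Examples

### 4.1. Hölder balls

On a full ball the extra term is negligible, and the rate does not depend on the dimension. This includes the range $1<\alpha\le d/2$, where the integral in (1.2) diverges.

**Proposition 4.1.** *Let $\alpha>1$, $d\ge1$ and $\Theta=C^\alpha_M$. The MLE exists and satisfies $\|\hat\theta-\theta_0\|_0=O_P(\sigma^{2\alpha/(2\alpha+1)})$. For $d\ge2$ this holds uniformly in $\theta_0\in\Theta$, and no $\Theta$-valued estimator has a faster uniform rate.*

**Proof.** By the chain rule, the functions $t\mapsto\theta(x_t)$ lie in a fixed Hölder ball of order $\alpha$ on $[0,T]$. Theorem 3.1 therefore applies with $\varphi(\delta)=C\delta^{1-1/(2\alpha)}$ and $\delta_\sigma=\sigma^{2\alpha/(2\alpha+1)}$. We have $\kappa(\sigma)\lesssim\delta_\sigma$, because $(2\alpha+1)^2\ge8\alpha$.

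The lower bound is the standard one. Take a smooth $\chi\ne0$ with compact support in $(0,1)$ and $\int\chi=0$. Let $n=\lceil\sigma^{-2/(2\alpha+1)}\rceil$ and $h=MT/(2n)$, and translate so that $x_0=0$. For small $c$, the fields

$$\theta^\omega(y)=\tfrac M2e_1+ch^\alpha\sum_{k=0}^{n-1}\omega_k\chi(y_1/h-k)\,e_2,\qquad\omega\in\{0,1\}^n,$$

belong to $\Theta$. Their orbits differ by $O(h^{\alpha+1})$, and hence so do their natural metrics on $\Theta$. We may therefore use the metric of $\theta^0$ throughout. By the Varshamov–Gilbert bound, at least $2^{n/8}$ of the fields are separated by a multiple of $ch^\alpha$. The Kullback–Leibler divergences between their laws are $O(c^2h^{2\alpha}/\sigma^2)=O(c^2n)$. For small $c$, Fano's inequality (Tsybakov 2009, Chapter 2) gives a lower bound of order $h^\alpha$. □

### 4.2. Lipschitz drifts in dimension at least two

The Lipschitz condition suffices on the line. In higher dimensions it guarantees neither existence nor consistency of the MLE.

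**Proposition 4.2.** *Let $d\ge2$.*

(i) *For every $M>0$, $\theta_0\in C^1_M$ and $\sigma$, the likelihood is almost surely unbounded on a non-random countable subset of $C^1_M$.*

(ii) *Let $T=1$, $x_0=0$ and $\theta_0\equiv e_1$. For every $\sigma$ there is a finite set $\Theta\subset C^1_4$ containing $\theta_0$, with only two distinct points in the natural metric, such that $\mathbb P(\|\hat\theta-\theta_0\|_0=1)\ge1-\sigma$.*

**Proof.** By Girsanov's theorem, $(X-x_0)/\sigma$ is a Brownian motion under an equivalent measure. Regard the fields of Theorem 2.2 as fields on $\mathbb R^d$ that involve only the first two coordinates. The fields $y\mapsto M\sigma f((y-x_0)/\sigma)$, $f\in\mathcal D$, lie in $C^1_M$. Their integrals against $dX$ are unbounded above, while the quadratic term of $\ell$ is bounded. This proves (i).

For (ii), let $\mathcal F$ be this family with $M=1$, and let $\Pi$ be the projection onto the first axis. Then $\sup_{f\in\mathcal F}I_\sigma(f)=\infty$ almost surely. The fields $f\circ\Pi$ are Lipschitz functions of one variable. Lemma 2.3, applied on the events $\{W^*\le K\}$, shows that $\sup_{f\in\mathcal F}|I_\sigma(f\circ\Pi)|<\infty$ almost surely.

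So $I_\sigma$ is unbounded above on the fields $g=f-f\circ\Pi\in C^1_2$, all of which vanish on the axis. Choose a finite set $\mathcal G$ of them such that

$$\mathbb P\Big(\max_{g\in\mathcal G}\sigma I_\sigma(e_1+g)>5\Big)\ge1-\sigma,$$

and put $\Theta=\{e_1\}\cup\{2e_1+g:g\in\mathcal G\}$. Since $\|e_1+g\|_\sigma^2\le9$, (3.1) shows that $\hat\theta\ne e_1$ on this event. □

### 4.3. Non-Lipschitz drifts on the line

Finally, the condition $\alpha\ge1$ is needed for $d=1$.

**Proposition 4.3.** *Let $d=1$, $0<\alpha<1$, $T=1$, $x_0=0$, $\theta_0\equiv0$ and $3\alpha/(2\alpha+1)<\beta<1$. There are three-point sets $\Theta\subset C^\alpha_2$, containing $\theta_0$ and depending on $\sigma$, such that $\mathbb P(\|\hat\theta-\theta_0\|_0=\sigma^\beta)\to1$.*

**Proof.** Let $h=\sigma^{\beta/\alpha}$, $\theta_1(y)=h^\alpha\Lambda(y/h)$ and $\Theta=\{0,\theta_1,-\theta_1\}$. Then $\|\theta_1\|_0=\sigma^\beta$ and $q=\sigma/h\to\infty$. We have

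$$I_\sigma(\theta_1)=h^\alpha q^{-1/2}Y_q,\qquad Y_q=q^{1/2}\int_0^1\Lambda(qW_t)\,dW_t,$$

and $\mathbb E\|\theta_1\|_\sigma^2\lesssim h^{2\alpha}/q$.

By the theorem of Papanicolaou, Stroock and Varadhan (Revuz and Yor 1999, Section XIII.2), $Y_q$ converges in law to $\|\Lambda\|_{L^2}\sqrt l\,G$. Here $l$ is the Brownian local time at level $0$ and time $1$, and $G$ is an independent standard normal variable. The limit has no atom at zero.

By (3.1), the MLE is non-zero as soon as $|Y_q|$ exceeds a variable of order $O_P(h^\alpha q^{-1/2}/\sigma)$. This order is $\sigma^{\beta(2\alpha+1)/(2\alpha)-3/2}$, which tends to zero. □

## Appendix: The Itô integral on Lipschitz fields

**Proof of Theorem 2.2.** In the first three steps, $B$ is a Brownian motion on the torus $\mathbb R^2/\mathbb Z^2$ with uniform initial law.

Fix a smooth divergence-free field $\psi$ with compact support in $(0,1)^2$, $|\psi|\le1$ and $a=\int|\psi|^2>0$. For a dyadic square $Q=2^{-j}(k+[0,1)^2)$ of generation $j\ge4$, put

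$$\psi_Q(y)=\psi(2^jy-k),\qquad\xi_Q=\int_0^1\psi_Q(B_t)\cdot dB_t,\qquad\mu_Q=\int_0^11_Q(B_t)\,dt .$$

Let $\tau$ be uniform on $[0,1]$ and independent of $B$, and let $Q_j$ be the square of generation $j$ containing $B_\tau$. Given $B$, we have $Q_j=Q$ with probability $\mu_Q$.

We use the weights $w_j=1/(j\log j)$, for which

$$\sum_jw_j=\infty,\qquad\sum_jjw_j^2<\infty,$$

and the random fields

$$f_n=\sum_{j=4}^nw_j\sum_{Q\text{ of generation }j}\xi_Q\psi_Q .$$

*Step 1: the coefficients are not too small.* Let $N$ be a continuous martingale with $N_0=0$ and bounded bracket. By Itô's formula, the finite-variation part of $N^4/(\varepsilon+\langle N\rangle)$ is $\int(6z-z^2)\,d\langle N\rangle$, where $z=N^2/(\varepsilon+\langle N\rangle)$. Since $6z-z^2\le9$, we obtain the classical ratio bound

$$\mathbb E\big[N_1^4/\langle N\rangle_1\big]\le9\,\mathbb E\langle N\rangle_1,$$

with $0/0=0$. The bracket associated with $\xi_Q$ is at most $\mu_Q$ and has mean $a4^{-j}$. Hence $\mathbb E[\xi_Q^4/\mu_Q]\le9a4^{-j}$.

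Call $Q$ *large* if $\xi_Q^2\ge a\mu_Q/2$. Since $\mathbb E\xi_Q^2=a4^{-j}$ and $\mathbb E\mu_Q=4^{-j}$,

$$\tfrac a24^{-j}\le\mathbb E\,\xi_Q^21_{\{Q\text{ large}\}}\le(9a4^{-j})^{1/2}\big(\mathbb E\,\mu_Q1_{\{Q\text{ large}\}}\big)^{1/2}.$$

Squaring and summing over the $4^j$ squares gives

$$\mathbb P(Q_j\text{ is large})\ge a/36. \tag{A.1}$$

*Step 2: the gradients are bounded near a typical point of the path.* We show that

$$H=\sup_n\sup_{y\in Q_n}\big(|f_n(y)|+|Df_n(y)|\big)<\infty\quad\text{almost surely.} \tag{A.2}$$

Given $(\tau,B_\tau)$, the processes $B^\pm_s=B_{\tau\pm s}$ are Brownian motions started at $B_\tau$. Because $\psi_Q$ is divergence-free, its Itô integral equals its Stratonovich integral, which changes sign under time reversal. Thus, almost surely for all $Q$,

$$\xi_Q=\int_0^{1-\tau}\psi_Q(B^+_s)\cdot dB^+_s-\int_0^\tau\psi_Q(B^-_s)\cdot dB^-_s. \tag{A.3}$$

From any starting point, the expected time spent in a square of generation $j$ up to time $1$ is at most

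$$\int_0^1\min(1,C4^{-j}/s)\,ds\lesssim j4^{-j}.$$

By the Markov property, the $L^2$-norm of this time is also $O(j4^{-j})$.

Let $u_j$ be functions of $B_\tau$ with $|u_j|\le1$. The squares $Q_j$ are nested and $w_j2^j$ grows geometrically, so

$$\Big|\sum_{j=m}^nu_jw_j2^j\psi_{Q_j}\Big|^2\lesssim\sum_{j=m}^nw_j^24^j1_{Q_j}.$$

Condition on $(\tau,B_\tau)$, and use (A.3) together with the Burkholder–Davis–Gundy and Minkowski inequalities. This gives

$$\mathbb E\Big|\sum_{j=m}^nu_jw_j2^j\xi_{Q_j}\Big|^4\lesssim\Big(\sum_{j=m}^njw_j^2\Big)^2. \tag{A.4}$$

We use the following maximal inequality (Billingsley 1999, Theorem 10.2). If $\mathbb E|\sum_{j=m}^nZ_j|^4\le(\sum_{j=m}^nv_j)^2$ for all $m\le n$, with $v_j\ge0$, then the supremum of the absolute partial sums exceeds $K$ with probability at most $CK^{-4}(\sum_jv_j)^2$.

Up to a constant factor, each entry of $Df_n(B_\tau)$ is a partial sum of the form in (A.4). Hence $\sup_n|Df_n(B_\tau)|<\infty$ almost surely. Taking $m=n$ in (A.4) and summing over $n$ shows also that $H'=\sup_jw_j2^j|\xi_{Q_j}|$ is almost surely finite. For $y\in Q_n$ we have $|f_n(y)|\le H'$ and

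$$|Df_n(y)-Df_n(B_\tau)|\lesssim\sum_{j\le n}w_j|\xi_{Q_j}|4^j2^{-n}\lesssim H'.$$

This proves (A.2). Fix $K$ with $\mathbb P(H>K)\le a/72$.

*Step 3: stopping.* Call a square $Q$ of generation $n$ *admissible* if, for every $4\le m\le n$, we have $|f_m|+|Df_m|\le K$ on the square of generation $m$ containing $Q$. Let $\tilde f_n$ be obtained from $f_n$ by keeping only the terms of admissible squares.

At any point $y$, the value and derivative of $\tilde f_n$ agree with those of $f_m$, where $m\le n$ is the last generation whose square containing $y$ is admissible. They vanish if there is no such generation. Hence $\|\tilde f_n\|_{C^1}\le2K$.

Let $Y_j\in[0,1]$ be the sum of $\mu_Q$ over the large admissible squares of generation $j$. On $\{H\le K\}$ all the $Q_j$ are admissible, so (A.1) gives $\mathbb EY_j\ge a/72=:2p$. The integral of $\tilde f_n$ along $B$, defined by linearity in the finitely many $\psi_Q$, is

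$$\sum_{j=4}^nw_j\sum_{\substack{Q\text{ admissible}\\ \text{of generation }j}}\xi_Q^2\ \ge\ \frac a2\sum_{j=4}^nw_jY_j .$$

The weighted average of the $Y_j$ lies in $[0,1]$ and has mean at least $2p$. So with probability at least $p$, the integral is at least $(ap/2)\sum_{j=4}^nw_j$, which tends to infinity with $n$.

Let $\mathcal D_0$ be the countable set of finite rational combinations of the $\psi_Q$ that lie in $C^1_1$. Approximating the coefficients of $\tilde f_n/(3K)$ by rationals and letting $n\to\infty$, we obtain

$$\mathbb P\Big(\sup_{f\in\mathcal D_0}\int_0^1f(B_t)\cdot dB_t=\infty\Big)\ge p. \tag{A.5}$$

*Step 4: probability one.* By Fubini's theorem, (A.5) holds for some fixed starting point. After translating the fields and extending them periodically, it holds for planar Brownian motion started at $0$. Put

$$\mathcal D=\{y\mapsto n^{-1}f(ny):f\in\mathcal D_0,\ n\ge1\}\subset C^1_1 .$$

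Let $E_n$ be the event that the integrals of the fields in $\mathcal D$ over $[0,n^{-2}]$ are unbounded above. Brownian scaling gives $\mathbb P(E_n)\ge p$. By Blumenthal's zero–one law, infinitely many $E_n$ occur almost surely.

Fix $n$ with $n^{-2}\le T$, and let $R>0$. On $E_n$, select the first field in an enumeration of $\mathcal D$ whose integral over $[0,n^{-2}]$ exceeds $2R$. This field is known at time $n^{-2}$, so its integral over $[n^{-2},T]$ has conditional second moment at most $T$. Therefore

$$\mathbb P\Big(E_n,\ \sup_{f\in\mathcal D}\int_0^Tf(B_t)\cdot dB_t\le R\Big)\le T/R^2 .$$

Letting $R\to\infty$ shows that the supremum is almost surely infinite on $E_n$, and the theorem follows. □
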